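# The Optimal Long-Horizon Trust Region Penalty for Multi-Agent Proximal Policy Optimization

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study the penalty that turns the surrogate of multi-agent proximal policy optimization (MAPPO) into a lower bound on the return. The setting is a finite cooperative task with $N$ agents, discount factor $\gamma$, positive decentralized policies, and exact advantages bounded by $\epsilon$. Divergences are maximized over observations. Guo et al. used a penalty proportional to $N$ times the square root of a Kullback-Leibler (KL) divergence. We replace it by a multiple of the sum of the agents' KL divergences, and prove that the smallest valid coefficient is $(\sqrt2+O(\sqrt{1-\gamma}))\,\epsilon(1-\gamma)^{-3/2}$, uniformly in $N\ge1$. If the squared Hellinger distances sum to at most $h$, the worst-case error is asymptotic to $4\epsilon h/((1-\gamma)\sqrt{h+2(1-\gamma)})$ as $h\to0$ and $\gamma\to1$ at any relative speed. For a penalty on $N$ times the largest individual KL divergence, the constant $\sqrt2$ becomes $2/\sqrt\pi$ as $N\to\infty$, provided that the old action probabilities stay above a fixed floor. This fails without the floor. The main tool is a martingale inequality proved with an explicit Bellman function.**

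***Index Terms*—Multi-agent reinforcement learning, trust region, monotonic improvement, sharp constant, martingale inequality.**

## I. INTRODUCTION

Trust region methods improve a policy by maximizing a surrogate that can be estimated from old trajectories. They are justified by showing that the surrogate, minus a penalty, lies below the true return. The size of this penalty decides which updates can be certified as safe.

In cooperative tasks, it is convenient for the surrogate to split into one term per agent. Guo, Tang, Zhang and Liang [1] derived MAPPO from such a surrogate $F$. Their Theorem 1 states that the return $\eta$ satisfies

$$\eta(\pi)\ge F(\pi)-\frac{4N\epsilon}{1-\gamma}\max_u\sqrt{D_u},\tag{1}$$

where $D_u$ is the largest KL divergence between the old and new policies of agent $u$.

Many related bounds are known. For one agent, [3] built on [2] to obtain a penalty linear in the KL divergence, with coefficient $4\gamma\epsilon/(1-\gamma)^2$, and [4] replaced the maximal divergence by an average total variation distance. For several agents, [5] kept the coefficient of [3] by updating the agents in sequence. Simultaneous updates were treated in [6] with a penalty linear in total variation, and in [7] with a penalty containing both $\sqrt{D_u}$ and $D_u$. The improvement bound of [8] for independent natural policy gradient has a KL coefficient proportional to $\sqrt N$.

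The closest work is [9]. For a single policy and a finite horizon, it lowered the exponent of the horizon from $2$ to $3/2$ by applying Pinsker's inequality to whole histories. With discounting, that argument gives a coefficient asymptotic to $\sqrt\pi\,\epsilon(1-\gamma)^{-3/2}$. (Under a square root, $\pi$ always means $3.14159\ldots$)

These results do not identify the smallest valid penalty. To our knowledge, it has not been determined even for one agent. Our contributions are the following.

- Firstly, we prove that the optimal coefficient of $\epsilon\sum_uD_u$ is asymptotic to $\sqrt2(1-\gamma)^{-3/2}$ as $\gamma\to1$, uniformly in $N$. This replaces the square root in (1) by a linear term, and lowers the constant $\sqrt\pi$ to the best possible one.
- Secondly, for small Hellinger trust regions and long horizons, we find the worst-case error up to a factor $1+o(1)$. The formula covers the whole transition from linear to square-root growth.
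- Thirdly, we treat the penalty $\epsilon N\max_uD_u$, which corresponds to the common trust region radius of [1]. For long horizons and large teams with a fixed probability floor, the optimal constant is $2/\sqrt\pi$. Without a floor, we only locate it between $\sqrt{2\log2}$ and $\sqrt2$.
- Finally, when every probability ratio stays in the clipping interval, we give the exact worst-case error for all $N$ and $\gamma$.

The proof follows Burkholder's method of special functions [10]. One step adapts the sharp quadratic majorization of even functions [11]. The special function and the inequality it yields are, as far as we know, new.

Section II fixes the notation, and Section III defines the optimal penalties. Section IV states the results and proves the upper bounds. Section V constructs the tasks for the lower bounds, and Section VI concludes. The martingale inequality is proved in the Appendix.

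## II. REINFORCEMENT LEARNING BACKGROUNDS

*Multi-agent task:* A task has finite state and action spaces, a transition kernel, an initial distribution, a common reward, and a discount factor $\gamma\in(0,1)$. We write $\beta=1-\gamma$. Agent $u\in\{1,\dots,N\}$ sees an observation $z^u$, which is a function of the state $s$. The joint policy is $\pi(\mathbf a|s)=\prod_u\pi^u(a^u|z^u)$, and $\eta(\pi)$ is its expected discounted return. All policies give positive probability to every action.

Let $A$ be the advantage function of the current policy $\pi_{old}$, and let $\epsilon=\max_{s,\mathbf a}|A(s,\mathbf a)|$. The expectation $\mathbb E$ is over trajectories of $\pi_{old}$, and $\mathbb E_t$ conditions on the history up to and including $s_t$. Put $A_t=A(s_t,\mathbf a_t)$ and

$$r_t^u=\frac{\pi^u(a_t^u|z_t^u)}{\pi^u_{old}(a_t^u|z_t^u)},\qquad r_t=\prod_ur_t^u,\qquad L_t=\prod_{i<t}r_i .$$

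Under $\mathbb E_t$, the ratios $r_t^u$ are independent with mean one, and $\mathbb E_tA_t=0$.

*Surrogates:* The surrogate of [1] and the joint surrogate of [3] are, respectively,

$$F(\pi)=\eta(\pi_{old})+\sum_{t\ge0}\gamma^t\sum_u\mathbb E[r_t^uA_t],\qquad J(\pi)=\eta(\pi_{old})+\sum_{t\ge0}\gamma^t\,\mathbb E[r_tA_t].$$

*Divergences:* With natural logarithms, define

$$D_u=\max_zD_{KL}\big(\pi^u_{old}(\cdot|z)\,\|\,\pi^u(\cdot|z)\big),\qquad H_u=\max_z\sum_a\Big(\sqrt{\pi^u(a|z)}-\sqrt{\pi^u_{old}(a|z)}\Big)^2,$$

where $\pi^u$ and $\pi^u_{old}$ are of course policies. Let $D=\sum_uD_u$, $H=\sum_uH_u$ and $\delta=\max_uD_u$. We also use

$$\phi(r)=r-1-\log r,\qquad\psi(r)=2(\sqrt r-1)^2 .$$

We have $\mathbb E_t\phi(r_t^u)\le D_u$ and $\mathbb E_t\phi(r_t)\le D$. Since $(\sqrt r-1)^2\le\phi(r)$, also $H\le D\le N\delta$. The value $2\phi(r)$ lies between $(\log r)^2$ and $(r-1)^2$. Hence $\zeta(r)=\operatorname{sgn}(r-1)\sqrt{2\phi(r)}$ satisfies $\log r\le\zeta(r)\le r-1$, and

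$$0\le r-1-\zeta(r)\le\phi(r).\tag{2}$$

## III. PROBLEM FORMULATION

Pinsker's inequality gives $F(\pi)-\eta(\pi_{old})\le N\epsilon\sqrt{2\delta}/\beta$. The right side of (1) therefore never exceeds $\eta(\pi_{old})$, so (1) cannot certify a strict improvement. We look for penalties that can, and ask how small they may be. For given $N$ and $\gamma$, we define three quantities.

1) $C_{sum}$ is the least $C$ such that $\eta(\pi)\ge F(\pi)-C\epsilon D$ for all tasks and all policy pairs.
2) $E(h)$ is the supremum of $F(\pi)-\eta(\pi)$ over all tasks and policy pairs with $\epsilon\le1$ and $H\le h$.
3) $C_{max}(p)$ is the least $C$ such that $\eta(\pi)\ge F(\pi)-C\epsilon N\delta$ whenever all old action probabilities are at least $p$. The value $p=0$ imposes no floor.

## IV. OPTIMAL PENALTIES FOR MULTI-AGENT TASKS

We start from the performance difference identity, written with importance weights.

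*Lemma 1 [2]:* $\eta(\pi)=\eta(\pi_{old})+\sum_{t\ge0}\gamma^t\,\mathbb E[L_tr_tA_t]$.

Since $\mathbb E_tA_t=0$, it follows that

$$\eta(\pi)-J(\pi)=\sum_{t\ge0}\gamma^t\,\mathbb E[(L_t-1)(r_t-1)A_t].\tag{3}$$

The next lemma controls the interaction among agents within one time step.

*Lemma 2:* We have $\mathbb E_t\psi(r_t)\le2H$ and $|\mathbb E_t[(r_t-\sum_ur_t^u)A_t]|\le4\epsilon H$. Consequently, $|J(\pi)-F(\pi)|\le4\epsilon H/\beta$.

*Proof:* Condition on the history and drop the index $t$. Let $h_u=\mathbb E(\sqrt{r^u}-1)^2$ and $c_u=\mathbb E\sqrt{r^u}=1-h_u/2$. Then

$$\mathbb E(\sqrt r-1)^2=2\Big(1-\prod_uc_u\Big)\le\sum_uh_u\le H,$$

which is the first claim. With $Y=\sqrt r-1-\sum_u(\sqrt{r^u}-1)$, we have

$$r-1-\sum_u(r^u-1)=2Y+(\sqrt r-1)^2-\sum_u(\sqrt{r^u}-1)^2.\tag{4}$$

We use the Hoeffding decomposition

$$\sqrt r=\sum_{I\subseteq\{1,\dots,N\}}\ \prod_{u\notin I}c_u\prod_{u\in I}(\sqrt{r^u}-c_u).$$

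Its terms are orthogonal, with second moments $\prod_{u\notin I}c_u^2\prod_{u\in I}(1-c_u^2)$. This is the probability that independent events of probabilities $1-c_u^2\le h_u$ occur exactly for $u\in I$. By a union bound, the terms with $|I|\ge2$ contribute at most $H^2/2$ to $\operatorname{Var}Y$. The term of $Y$ with $I=\{u\}$ contributes

$$(1-c_u^2)\Big(1-\prod_{u'\ne u}c_{u'}\Big)^2\le h_uH/2 .$$

Thus $\operatorname{Var}Y\le H^2$, and $|\mathbb E[AY]|\le\epsilon H$ because $A$ is centered. Multiplying (4) by $A$ and taking expectations gives the bound $(2+1+1)\epsilon H$. ∎

The main step is the following inequality for the right side of (3).

*Lemma 3:* Let $(\mathcal F_t)$ be any filtration, and write $\mathbb E_t=\mathbb E[\cdot|\mathcal F_t]$. Let $r_t>0$ be $\mathcal F_{t+1}$-measurable with finitely many values and $\mathbb E_tr_t=1$. Put $L_t=\prod_{i<t}r_i$ and

$$\mathcal V=\beta\sum_{t\ge0}\gamma^t\,\mathbb E\big[|L_t-1|\,|r_t-1|\big].$$

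(a) If $\mathbb E_t\phi(r_t)\le d$ for all $t$, then $\mathcal V\le\min\{d\sqrt{2/\beta},\,2\sqrt{2d}\}+9d$.

(b) If $\mathbb E_t\psi(r_t)\le d$ for all $t$, then $\mathcal V\le2\sqrt2\,d/\sqrt{d+4\beta}+6d$.

(c) If $\mathbb E_t\phi(r_t)\le d$ and $\phi(r_t)\le d'$ for all $t$, then $\beta\sum_t\gamma^t\,\mathbb E|L_t-1|\le\sqrt{d/\beta}+\frac52\sqrt{d'}$.

*Proof:* See the Appendix. ∎

### A. The KL Penalty

*Theorem 1:* For every task and policy pair as in Section II,

$$|\eta(\pi)-F(\pi)|\le\frac\epsilon\beta\Big(\min\big\{D\sqrt{2/\beta},\ 2\sqrt{2D}\big\}+13D\Big).\tag{5}$$

Moreover, for all $N\ge1$ and $\gamma\in(0,1)$,

$$\sqrt2\,\gamma\ \le\ (1-\gamma)^{3/2}\,C_{sum}\ \le\ \sqrt2+13\sqrt{1-\gamma}.\tag{6}$$

Both statements remain true if the two arguments of every KL divergence are exchanged.

*Proof:* By (3) and Lemma 2,

$$|\eta(\pi)-F(\pi)|\le\frac\epsilon\beta(\mathcal V+4H).\tag{7}$$

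Lemma 3(a) with $d=D$ gives (5), and hence the upper bound in (6). For the exchanged divergence, $H$ is unchanged, and

$$\mathbb E\big[|L_t-1||r_t-1|\big]=\mathbb E_\pi\big[|L_t^{-1}-1||r_t^{-1}-1|\big].$$

We can therefore apply Lemma 3(a) to $1/r_t$ under $\pi$. The lower bound is proved in Section V-A. ∎

The new lower bound on the return separates over the agents. Let $C=\sqrt2\beta^{-3/2}+13/\beta$ and

$$G^u(\pi^u)=\sum_t\gamma^t\,\mathbb E[r_t^uA_t]-C\epsilon D_u .$$

Then $\eta(\pi)-\eta(\pi_{old})\ge\sum_uG^u(\pi^u)$ and $G^u(\pi^u_{old})=0$. All agents may therefore increase their own objectives at the same time, and the return cannot decrease.

This rule also makes progress. Suppose that $\pi^u$ is differentiable in its own unconstrained parameters, and that the gradient of $\eta$ in those parameters is nonzero. By (5), $G^u$ differs by $O(D_u)$ from the gain obtained when agent $u$ moves alone. Since $D_u$ is of second order in the step, a small gradient step makes $G^u$ positive.

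*Remark 1:* For $N=10$, $\gamma=0.9$ and $\delta=10^{-4}$, the penalty in (1) is $4\epsilon$, while (5) is below $0.18\epsilon$. We have not optimized the lower-order constant $13$, and two simpler estimates can be better outside the long-horizon, small-radius regime.

- The argument of [9] gives $\mathbb E|L_t-1|\le\sqrt{2tD}$ and $\mathbb E_t|r_t-1|\le\sqrt{2D}$. With (7), this yields $C_{sum}\le2\sum_t\gamma^t\sqrt t+4/\beta$. This is smaller than the upper bound in (6) for moderate $\gamma$, but its leading constant is $\sqrt\pi$.
- Applying Pinsker's inequality to $\eta$ and $F$ separately bounds the error by $\epsilon(\sqrt N+N)\sqrt{2\delta}/\beta$. This is below the penalty in (1) for every $\delta>0$.

### B. Hellinger Trust Regions

*Theorem 2:* For every task and policy pair as in Section II,

$$|\eta(\pi)-F(\pi)|\le\frac\epsilon\beta\Big(\frac{4H}{\sqrt{H+2\beta}}+16H\Big).\tag{8}$$

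Moreover, for all $N\ge1$, $\gamma\in(0,1)$ and $0<h\le1$,

$$\gamma(1-\sqrt h)\ \le\ \frac{\beta\sqrt{h+2\beta}}{4h}\,E(h)\ \le\ 1+4\sqrt{h+2\beta}.\tag{9}$$

*Proof:* By Lemma 2, Lemma 3(b) applies with $d=2H$. Inserting it in (7) gives (8). The right side of (8) increases with $H$, so the upper bound in (9) follows. The lower bound is proved in Section V-A. ∎

For small $h$ and $\beta$, the worst-case error is thus about $2\sqrt2\,h\beta^{-3/2}$ when $h\ll\beta$, and about $4\sqrt h/\beta$ when $h\gg\beta$.

### C. A Common Radius for All Agents

In the task that proves the lower bound in (6), only one agent moves. When the divergence is spread over many agents, the constant can be smaller.

*Theorem 3:* For all $N\ge1$, $\gamma\in(0,1)$ and $0<p\le1/2$,

$$\Big|\beta^{3/2}C_{max}(p)-\frac2{\sqrt\pi}\Big|\le\frac3{\sqrt{Np}}+17\sqrt\beta .\tag{10}$$

Without a floor,

$$\sqrt{2\log2}-9\sqrt\beta\ \le\ \beta^{3/2}C_{max}(0)\ \le\ \sqrt2+13\sqrt\beta .\tag{11}$$

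Since $\sqrt{2\log2}=1.177\ldots$ exceeds $2/\sqrt\pi=1.128\ldots$, the limiting constant in (10) is not valid without the floor.

*Proof:* The lower bounds are proved in Section V-B. The upper bound in (11) follows from Theorem 1. Put $\tau=(Np)^{-1/2}$. If $\tau>0.1$, then $2/\sqrt\pi+3\tau>\sqrt2$, and Theorem 1 also gives the upper bound in (10). Assume now that $\tau\le0.1$.

We use the mean central limit theorem of [12]. If $\Sigma$ is a sum of independent centered variables $X_i$ with total variance $\sigma^2>0$, then its Wasserstein-1 distance to $\mathcal N(0,\sigma^2)$ is at most $\sigma^{-2}\sum_i\mathbb E|X_i|^3$. In particular, if all $|X_i|\le M$, then

$$\big|\mathbb E|\Sigma|-\sigma\sqrt{2/\pi}\big|\le M.\tag{12}$$

The floor gives $\phi(r_t^u)\le\delta/p$. Under $\mathbb E_t$, the variables $\zeta(r_t^u)-\mathbb E_t\zeta(r_t^u)$ are therefore independent, have variance at most $2\delta$, and are bounded by $3\sqrt{\delta/p}$. By (2), their sum differs from $\sum_u(r_t^u-1)$ by at most $2N\delta$ in $L^1$. Lemma 2 and (12) give

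$$|\mathbb E_t[(r_t-1)A_t]|\le\epsilon\Big(\frac2{\sqrt\pi}+3\tau\Big)\sqrt{N\delta}+6\epsilon N\delta .\tag{13}$$

Next, reveal the actions one agent at a time. Let $L'_j$ be the product of the first $j$ individual ratios, so that $L'_{Nt}=L_t$. Put $\gamma'=\gamma^{1/N}$ and $\beta'=1-\gamma'\ge\beta/N$. The sequence $\mathbb E|L'_j-1|$ is nondecreasing, and the weights $\beta'\gamma'^j$ with $Nt\le j<N(t+1)$ sum to $\beta\gamma^t$. Lemma 3(c), with discount $\gamma'$, $d=\delta$ and $d'=\delta/p$, gives

$$\beta\sum_t\gamma^t\,\mathbb E|L_t-1|\le\beta'\sum_j\gamma'^j\,\mathbb E|L'_j-1|\le\sqrt{N\delta}\Big(\beta^{-1/2}+\frac52\tau\Big).\tag{14}$$

Insert (13) in (3), using (14) for its first term and $\mathbb E|L_t-1|\le2$ for its second. After adding the bound of Lemma 2, we obtain

$$|\eta(\pi)-F(\pi)|\le\frac{\epsilon N\delta}\beta\Big[\Big(\frac2{\sqrt\pi}+3\tau\Big)\Big(\beta^{-1/2}+\frac52\tau\Big)+16\Big].$$

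Since $\frac52\tau(2/\sqrt\pi+3\tau)<1$, the upper bound in (10) follows. ∎

### D. Ratios in the Clipping Interval

Lemma 3 of [1] links clipping to the trust region by assuming that every ratio stays in the clipping interval. Under that assumption the worst case can be found exactly. Let $0<\alpha<1$, let $X_1,X_2,\dots$ be independent uniform signs, and put

$$Z_n=\prod_{j\le n}(1+\alpha X_j),\qquad\Psi(l)=\min_{c\in\mathbb R}\mathbb E\Big|lZ_N-\alpha\sum_{j\le N}X_j-c\Big|.$$

*Proposition 1:* Over all tasks and policy pairs with $\epsilon\le1$ and all individual ratios in $[1-\alpha,1+\alpha]$, the supremum of $F(\pi)-\eta(\pi)$ equals $\sum_t\gamma^t\,\mathbb E\Psi(Z_{Nt})$.

*Proof:* Let $Y_t=L_tr_t-\sum_ur_t^u$. By Lemma 1, $F(\pi)-\eta(\pi)=-\sum_t\gamma^t\,\mathbb E[A_tY_t]$. Since $A_t$ is centered, $|\mathbb E_t[A_tY_t]|\le\min_c\mathbb E_t|Y_t-c|$.

A convex function lies below its chord. Its expectation therefore cannot decrease when a mean-one variable in $[1-\alpha,1+\alpha]$ is replaced by $1+\alpha X_j$. As $|Y_t-c|$ is convex in each $r_t^u$, we get $\min_c\mathbb E_t|Y_t-c|\le\Psi(L_t)$.

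The function $\Psi$ is convex, being a partial minimum of a jointly convex function. Replacing the factors of $L_t$ from last to first gives $\mathbb E\Psi(L_t)\le\mathbb E\Psi(Z_{Nt})$. Section V-C shows that the resulting bound is approached. ∎

## V. WORST-CASE TASKS

All tasks below have the same form. The state records the past joint actions up to a time $T$, after which it is absorbing with zero reward. The observations are constant. In every state, the reward lies in $[-1,1]$ and has mean zero under $\pi_{old}$. Hence the old value function vanishes, $\eta(\pi_{old})=0$, and the advantage equals the reward. We set $\operatorname{sgn}0=0$.

### A. Lower Bounds in Theorems 1 and 2

Only agent 1 changes its policy. Its actions are $a=\pm1$, with

$$\pi^1_{old}(a)=\frac{1-va}2,\qquad\pi^1(a)=\frac{1+va}2,\qquad0<v<1 .$$

Let $S_t=\sum_{i<t}a_i$. The reward at time $t<T$ is $-\operatorname{sgn}(S_t)(a_t+v)/(1+v)$. Put $B_t=\mathbb E_\pi\operatorname{sgn}S_t=-\mathbb E\operatorname{sgn}S_t$. Then

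$$F(\pi)=-\eta(\pi)=\frac{2v}{1+v}\sum_{t<T}\gamma^tB_t .$$

Under $\pi$, we have $(1-v)P(S_t=1)=(1+v)P(S_t=-1)$. The moves from $\pm1$ to $0$ thus cancel, and $B_{t+1}-B_t=vP(S_t=0)$. Since $P(S_{2j}=0)=\binom{2j}j\big((1-v^2)/4\big)^j$, the binomial series gives

$$\lim_{T\to\infty}\big(F(\pi)-\eta(\pi)\big)=\frac{4\gamma v^2}{(1+v)\,\beta\sqrt{1-\gamma^2(1-v^2)}}.\tag{15}$$

In either direction, the KL divergence is $v\log\frac{1+v}{1-v}=2v^2+O(v^4)$. Letting $v\to0$ yields

$$C_{sum}\ge\frac{2\gamma}{\beta\sqrt{1-\gamma^2}}\ge\sqrt2\,\gamma\beta^{-3/2},$$

which completes (6).

For (9), take $v^2=h-h^2/4$, so that $H=2(1-\sqrt{1-v^2})=h$. Then $1-\gamma^2(1-v^2)\le h+2\beta$ and $v^2/(1+v)\ge h(1-\sqrt h)$. The lower bound follows from (15).

A coefficient $C<\sqrt2\gamma\beta^{-3/2}$ also accepts harmful updates. Choose $v$ small and $T$ large, so that $G=F(\pi)$ satisfies $2G>CD$. Add the reward $c(a_0+v)$ at time $0$, with $2vc$ slightly below $G$. Since $c=O(v)$, we still have $\epsilon=1$. Both $F$ and $\eta$ increase by $2vc$, and so

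$$F(\pi)-C\epsilon D>\eta(\pi_{old})>\eta(\pi).$$

### B. Lower Bounds in Theorem 3

Every agent has actions $\{0,1\}$ and plays $1$ with old probability $q\in[1/(2N),1/2]$. Put $X_t^u=(a_t^u-q)/\sqrt{q(1-q)}$, so that $|X_t^u|\le\sqrt{2N}$. Define the new policies by $r_t^u=1+vX_t^u$, with $v$ small. Then $\delta=v^2/2+O(v^3)$.

Let $\omega(\mathbf a)\in[-1,1]$ have mean zero under $\pi_{old}$, and suppose that $m=\mathbb E[\omega(\mathbf a_t)\sum_uX_t^u]$ is nonnegative. By Cauchy-Schwarz, $m\le\sqrt N$. Put $\Sigma_t=\sum_{i<t}\sum_uX_i^u$, and use the reward $-\operatorname{sgn}(\Sigma_t)\,\omega(\mathbf a_t)$. For fixed $T$, (3) gives

$$J(\pi)-\eta(\pi)=v^2m\sum_{t<T}\gamma^t\,\mathbb E|\Sigma_t|+O(v^3).$$

Apply Lemma 2, let $v\to0$, and then let $T\to\infty$. For every $p\le q$,

$$NC_{max}(p)\ge2m\sum_t\gamma^t\,\mathbb E|\Sigma_t|-4N/\beta .$$

By (12), $\mathbb E|\Sigma_t|\ge\sqrt{2Nt/\pi}-\sqrt{2N}$. Log-convexity of the Gamma function gives $\Gamma(t+3/2)\le t!\sqrt{t+1}$. The binomial series for $(1-\gamma)^{-3/2}$ then yields $\sum_t\gamma^t\sqrt t\ge\frac{\sqrt\pi}2\gamma\beta^{-3/2}$. Combining these estimates,

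$$\beta^{3/2}C_{max}(p)\ge\gamma m\sqrt{2/N}-(2\sqrt2+4)\sqrt\beta\ge m\sqrt{2/N}-9\sqrt\beta .\tag{16}$$

For (10), take $q=1/2$ and $\omega=\operatorname{sgn}\sum_uX^u$. Then $m\ge\sqrt{2N/\pi}-1$ by (12).

For (11), take $q=1-2^{-1/N}$. Let $\omega=-1$ if all agents play $0$, and $\omega=1$ otherwise. The first event has probability $1/2$, so $\omega$ is centered, and a union bound gives $q\ge1/(2N)$. Here

$$m=N\sqrt{q/(1-q)}=N\sqrt{2^{1/N}-1}\ge\sqrt{N\log2}.$$

Inserting these two estimates of $m$ in (16) completes Theorem 3.

### C. Equality in Proposition 1

Let all old policies be uniform on $\{\pm1\}$, and let $r_t^u=1+\alpha a_t^u$. In each state with $t<T$, choose a conditional median $c$ of $Y_t$. Let the reward be $-\operatorname{sgn}(Y_t-c)$ when $Y_t\ne c$. On $\{Y_t=c\}$, choose a value in $[-1,1]$ that makes the mean zero, which is possible because $c$ is a median. Then $-\mathbb E_t[A_tY_t]=\Psi(L_t)$, and $L_t$ has the law of $Z_{Nt}$. Letting $T\to\infty$ proves the claim.

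## VI. CONCLUSION

For finite cooperative tasks with positive policies and exact advantages, the smallest valid coefficient of the summed maximal KL penalty is asymptotic to $\sqrt2\,\epsilon(1-\gamma)^{-3/2}$ as $\gamma\to1$, whatever the number of agents. The same Bellman function gives the asymptotic worst-case error on small Hellinger trust regions. It also gives the optimal long-horizon constant for large teams with a common radius and a probability floor. The lower-order term in (6) and the exact constant in (11) remain open.

## APPENDIX
## PROOF OF LEMMA 3

Fix $b\in(0,1)$, and define for $l>0$

$$g(l)=2b\sqrt l\,\exp\Big(-\frac{|\log l|}{2b}\Big),\qquad U(l)=|l-1|+g(l).$$

The function $g$ decreases on $[1,\infty)$. Both one-sided derivatives of $U$ at $1$ equal $b$, and $l^2U''(l)=\frac{1-b^2}{4b^2}g(l)$. Thus $U$ is convex, and Taylor's formula gives

$$U(lr)-U(l)-lU'(l)(r-1)=\frac{1-b^2}{4b^2}K(l,r),\qquad K(l,r)=\int_1^r(r-y)\frac{g(ly)}{y^2}\,dy.\tag{17}$$

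Similarly,

$$\phi(r)=\int_1^r(r-y)y^{-2}dy,\qquad\psi(r)=\int_1^r(r-y)y^{-3/2}dy.\tag{18}$$

These are integrals with nonnegative weights over the interval between $1$ and $r$, also when $r<1$. We treat two cases together:

$$(f,\kappa,\chi(l))=(\psi,\ 1,\ l)\qquad\text{or}\qquad(f,\kappa,\chi(l))=\big(\phi,\ 1-b^2,\ \tfrac74\sqrt l\big).$$

*Lemma 4:* In both cases, for all $l,r>0$,

$$\kappa K(l,r)\le\Big(g(l)+\min\Big\{\frac{|l-1|}2,\ \chi(l)\sqrt{2f(r)}\Big\}\Big)f(r).$$

*Proof:* *Step 1: the second term of the minimum.* Let $y$ lie between $1$ and $r$. The map $v\mapsto g(v^2)/v=2b\min(v,1/v)^{1/b}$ is $2$-Lipschitz. Hence

$$g(ly)/\sqrt y\le g(l)+2l|\sqrt r-1|=g(l)+l\sqrt{2\psi(r)}.$$

The map $v\mapsto g(v^2)$ is $2(1+b)$-Lipschitz, and $(1-b^2)(1+b)\le32/27$. Hence

$$(1-b^2)g(ly)\le g(l)+\tfrac{64}{27}\sqrt l\,|\sqrt r-1|\le g(l)+\tfrac74\sqrt l\sqrt{2\phi(r)}.$$

Integrating against the weights in (18) proves the two bounds.

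It remains to prove $\kappa K\le\Lambda f$, where $\Lambda=g(l)+|l-1|/2$. By continuity we may assume $l\ne1$. Put $\theta=|\log l|/2$ and $x=\theta/b$.

*Step 2: the case $f=\psi$.* Define $W$ on $[1,\infty)$ by $W(\cosh\vartheta)=\sinh\vartheta+be^{-\vartheta/b}$ for $\vartheta\ge0$. Then

$$U(y)=2\sqrt y\;W\Big(\frac{1+y}{2\sqrt y}\Big),\qquad W'(\cosh\vartheta)=1+\frac\vartheta{\sinh\vartheta}\int_1^{1/b}e^{-\vartheta v}dv .$$

The derivative decreases in $\vartheta$, so $W$ is concave. Its tangent at $\cosh\theta$ gives

$$U(y)\le W'(\cosh\theta)(1+y)-2\mu\sqrt y,\tag{19}$$

with equality at $y=l$ and at $y=1/l$, where

$$\mu=\frac{1-e^{-\theta/b}(\cosh\theta+b\sinh\theta)}{\sinh\theta}=\frac{1-b^2}{b\sinh\theta}\int_0^\theta e^{-v/b}\cosh v\,dv .$$

Subtract the common tangent at $l$ from both sides of (19), and set $y=lr$. The right side becomes $\mu\sqrt l(\sqrt r-1)^2$. By (17),

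$$K(l,r)\le\lambda\psi(r),\qquad\lambda=\frac{2b\sqrt l}{\sinh\theta}\int_0^\theta e^{-v/b}\cosh v\,dv,\tag{20}$$

with equality at $r_*=l^{-2}$.

One factor of the integrand decreases and the other increases. Chebyshev's integral inequality therefore gives $\lambda\le2b\sqrt l/k$, where $k=x/(1-e^{-x})\ge1+x/2$. Also,

$$\Lambda=\sqrt l\,(2be^{-x}+\sinh\theta)\ge2b\sqrt l\,(e^{-x}+x/2).$$

Since $ke^{-x}=k-x$, we obtain

$$\Lambda/\lambda\ge k(1+x/2)-x\ge1+x^2/4.\tag{21}$$

In particular, $K\le\Lambda\psi$.

*Step 3: the case $f=\phi$.* If $r\le1$, then $\psi(r)\le\phi(r)$ by (18), and Step 2 suffices. If $r>1$ and $l>1$, then $K\le g(l)\phi(r)$ because $g$ decreases on $[1,\infty)$.

Now let $l<1<r$, and put $\Delta(r)=\Lambda\phi(r)-\kappa K(l,r)$. For $1<r\le r_*$,

$$\frac{\psi'(r)}{\phi'(r)}=\frac2{1+r^{-1/2}}\le\frac2{1+l}=1+\tanh\theta\le1+bx .$$

Moreover, $(1-b^2)(1+bx)\le1+bx-b^2\le1+x^2/4$. By (21), $\kappa\lambda\psi'\le\Lambda\phi'$ on $[1,r_*]$. Integrating and using (20) gives $\Delta\ge0$ on this interval. The two sides of (20) touch at $r_*$, so their derivatives agree there. Hence $\Delta'(r_*)\ge0$.

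For $r\ge r_*$, we have $r^2\Delta''(r)=\Lambda-\kappa g(lr)\ge\Lambda-\kappa g(1/l)$. Put $w=1-l$. Then $g(l)=l\,g(1/l)$, and

$$w\,g(1/l)=4be^{-x}\sinh(bx)\le4b^2e^{-x}\sinh x\le2b^2 .$$

It follows that

$$\kappa g(1/l)-g(l)=(w-b^2)\,g(1/l)\le\frac{w^2}{4b^2}\,g(1/l)\le\frac w2 .$$

Thus $\Delta$ is convex on $[r_*,\infty)$, and it stays nonnegative there. ∎

We now prove Lemma 3. The case $d=0$ is trivial. If $d\ge4\beta$, then (a) and (c) follow from $\mathbb E|L_t-1|\le2$ and Pinsker's inequality $\mathbb E_t|r_t-1|\le\sqrt{2d}$. In all remaining cases, choose

$$b^2=\frac d{4\beta}\quad\text{if }f=\phi,\qquad b^2=\frac d{d+4\beta}\quad\text{if }f=\psi .$$

Let $e_t=\mathbb EU(L_t)$, so that $e_0=2b$. By (17) and $\mathbb E_tr_t=1$,

$$\kappa\,\mathbb EK(L_t,r_t)=\frac d\beta(e_{t+1}-e_t).\tag{22}$$

Put $Q_t=e_t-(e_{t+1}-e_t)/\beta$. Since $e_{t+1}\ge e_t\ge0$, we have $\beta Q_t\le e_t-\gamma e_{t+1}$. Telescoping gives, for every $T$,

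$$\beta\sum_{t<T}\gamma^tQ_t\le2b.\tag{23}$$

*Part (c).* Lemma 4 and $\mathbb E\sqrt{L_t}\le1$ bound the left side of (22) by $d\big(\mathbb Eg(L_t)+\frac74\sqrt{2d'}\big)$. Since $g(l)=U(l)-|l-1|$, this gives

$$\mathbb E|L_t-1|\le Q_t+\tfrac52\sqrt{d'} .$$

Now apply (23), with $2b=\sqrt{d/\beta}$.

*Parts (a) and (b).* Put $\sigma=\sqrt{2d}$. For given $l$ and $r$, write $f=f(r)$, $\xi=\sqrt{2f}$, $w=|l-1|$ and $\rho=\min\{w/2,\chi(l)\xi\}$. Using both bounds on $\rho$,

$$\rho f\le\frac\rho2(\xi-\sigma)^2+\rho\sigma\xi\le\frac w4(\xi-\sigma)^2+2\sigma\chi(l)f .$$

We also have $|r-1|\le\xi+f$. For $\phi$ this follows from (2), and for $\psi$ from $r-1=2(\sqrt r-1)+(\sqrt r-1)^2$. Combining these estimates with Lemma 4 gives

$$\frac\sigma2w|r-1|+\kappa K(l,r)\le g(l)f+\frac w2(f+d)+\frac\sigma2\big(4\chi(l)+w\big)f .$$

Substitute $(l,r)=(L_t,r_t)$ and take expectations, using $\mathbb E_tf(r_t)\le d$ and (22). After multiplying by $2/\sigma$, we get

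$$\mathbb E\big[|L_t-1||r_t-1|\big]\le\sigma Q_t+d\,\mathbb E\big[4\chi(L_t)+|L_t-1|\big].$$

The last expectation is at most $9$ for $\phi$ and at most $6$ for $\psi$. By (23), $\mathcal V\le2b\sigma+9d$ in the first case and $\mathcal V\le2b\sigma+6d$ in the second. The quantity $2b\sigma$ equals $d\sqrt{2/\beta}$ and $2\sqrt2\,d/\sqrt{d+4\beta}$, respectively. For $d<4\beta$, the former is the smaller term of the minimum in (a). This proves (a) and (b). ∎

## REFERENCES

[1] D. Guo, L. Tang, X. Zhang, and Y.-C. Liang, "Joint optimization of handover control and power allocation based on multi-agent deep reinforcement learning," *IEEE Trans. Veh. Technol.*, vol. 69, no. 11, 2020.

[2] S. Kakade and J. Langford, "Approximately optimal approximate reinforcement learning," in *Proc. Int. Conf. Mach. Learn.*, 2002.

[3] J. Schulman, S. Levine, P. Moritz, M. I. Jordan, and P. Abbeel, "Trust region policy optimization," in *Proc. Int. Conf. Mach. Learn.*, 2015.

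[4] J. Achiam, D. Held, A. Tamar, and P. Abbeel, "Constrained policy optimization," in *Proc. Int. Conf. Mach. Learn.*, 2017.

[5] J. G. Kuba *et al.*, "Trust region policy optimisation in multi-agent reinforcement learning," in *Proc. Int. Conf. Learn. Representations*, 2022.

[6] M. Sun, S. Devlin, J. Beck, K. Hofmann, and S. Whiteson, "Trust region bounds for decentralized PPO under non-stationarity," in *Proc. AAMAS*, 2023.

[7] K. Su and Z. Lu, "Decentralized policy optimization," 2022, *arXiv:2211.03032*.

[8] P. Alatur, A. Barakat, and N. He, "Independent policy mirror descent for Markov potential games: Scaling to large number of players," 2024, *arXiv:2408.08075*.

[9] Y. Li *et al.*, "Trust region masking for long-horizon LLM reinforcement learning," 2025, *arXiv:2512.23075*.

[10] A. Osękowski, *Sharp Martingale and Semimartingale Inequalities*. Basel, Switzerland: Birkhäuser, 2012.

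[11] J. de Leeuw and K. Lange, "Sharp quadratic majorization in one dimension," *Comput. Statist. Data Anal.*, vol. 53, no. 7, 2009.

[12] L. Goldstein, "Bounds on the constant in the mean central limit theorem," *Ann. Probab.*, vol. 38, no. 4, pp. 1672–1689, 2010.
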